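# Lossless Sparse Group Covers on Images and Volumes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the best K-sparse approximation of a signal whose support must be a union of given groups. The signal lives on a grid of N points, and the groups may differ arbitrarily in size and overlap. We call a cover lossless if its error is at most that of the best K-sparse cover. For groups satisfying a uniform cone condition, such as convex groups of bounded aspect ratio, we compute lossless covers with $(1+\varepsilon)K$ points, for all K at once, in time nearly linear in the input. Here the dimension, the cone parameter and $\varepsilon$ are fixed. For digitized convex groups of any aspect ratio, we compute in polynomial time lossless covers with $O(K\log^2N)$ points in the plane and $O(KN^{\varepsilon})$ points in three dimensions. The last bound uses the Kakeya theorem of Wang and Zahl. Unless P = NP, some slack is necessary in the first result, and a factor $\Omega(\log N)$ is necessary for planar convex groups. We also determine, up to a constant, the approximation factor of the ratio greedy algorithm of Satpathi, Baldassarre and Cevher when no group exceeds half the budget.**

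## I. Introduction

Overlapping groups are a standard way to describe which variables of a signal tend to be active together [2]–[4]. Model-based recovery algorithms use such a description through a projection: given a signal, find its best approximation with an admissible support [5], [6].

Satpathi, Baldassarre and Cevher [1] pointed out that counting groups is a poor measure of sparsity when the groups have very different sizes and large overlaps. They proposed to bound the size K of their union instead. They solved this problem exactly for acyclic group structures. They also introduced a greedy algorithm that maximizes weight gained per variable added, and left its approximation factor open.

Exact projections are known for acyclic structures [1], [7] and, with a budget on the number of groups, for bounded treewidth [8]. Rooted subtrees admit fast approximation schemes [9]. These results do not cover overlapping blocks, discs or line segments in an image.

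For arbitrary groups the outlook is poor. Matching the optimal error with a larger support contains Red-Blue Set Cover, which has no polylogarithmic approximation unless P = NP [10]. Geometric results for that problem allow arbitrary cost points, but concern congruent shapes such as unit squares [11] and unit discs [12]. Geometric maximum coverage [13] allows richer shapes, but charges each group separately. The known guarantees for submodular costs [14]–[16] degrade with the curvature, which equals one as soon as a group lies in the union of the others.

In this paper we show that the geometry of the grid removes most of this difficulty, with no assumption on the sizes or overlaps of the groups.

- We first identify the parameter that governs the greedy algorithm of [1].
- We then give a nearly linear-time dynamic program for groups satisfying a cone condition. It matches the optimal error with $(1+\varepsilon)K$ variables along the whole Pareto frontier, including the parts that a Lagrangian relaxation misses.
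- Next, we treat convex groups of any shape in dimensions two and three. There the greedy parameter is controlled by Kakeya-type estimates.
- Finally, we prove hardness results that separate the two regimes.

To our knowledge, no subpolynomial factor was previously known for either family of groups.

## II. Foundations

### A. Notation and basics

The ground set is $\Omega=\{0,\dots,n-1\}^d$, with $d$ fixed, $n\ge2$ and $N=n^d$. A group structure $\mathfrak G$ is a collection of nonempty subsets of $\Omega$, given as lists. The input size is $I=N+\sum_{G\in\mathfrak G}|G|$. For $\mathcal S\subseteq\mathfrak G$ let $\mathcal N(\mathcal S)=\bigcup_{G\in\mathcal S}G$.

Each point has a rational weight $w_p\ge0$, for instance the squared magnitude of the signal at $p$. We write $w(U)=\sum_{p\in U}w_p$ and $W(\mathcal S)=w(\mathcal N(\mathcal S))$. In the nearly linear bounds, adding or comparing weights takes unit time.

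Distances are in the $\ell_\infty$ norm unless stated otherwise, and $B(z,r)$ is the closed $\ell_\infty$ ball. Logarithms are in base two. Let $D_G=1+\operatorname{diam}G$.

A group $G$ is **$A$-regular**, where $A\ge1$, if it satisfies the following cone condition. For every $y\in G$ there is $z\in\mathbb R^d$ with $\|z-y\|\le D_G$ such that
$$\mathbb Z^d\cap\operatorname{conv}\big(\{y\}\cup B(z,D_G/A)\big)\subseteq G .$$
Every group with $D_G<A$ is $A$-regular, by taking $z=y$. The lattice points of a convex body of bounded aspect ratio form an $O(1)$-regular group. Regular groups need not be convex or connected.

A group $G$ is **convex** if $G=\mathbb Z^d\cap\operatorname{conv}G$ and every point of $\operatorname{conv}G$ is within distance 2 of $G$. The pixels touched by any compact convex subset of $[0,n-1]^d$ form a convex group. This includes digital line segments in every direction.

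### B. The K-sparse group-cover problem

The problem of [1] is
$$F(K)=\max\{W(\mathcal S):\ |\mathcal N(\mathcal S)|\le K\}.\tag{1}$$
We call $\mathcal S$ **$\alpha$-lossless** for $K$ if
$$|\mathcal N(\mathcal S)|\le\alpha K\quad\text{and}\quad W(\mathcal S)\ge F(K).$$
Its support is a union of the given groups. In the terminology of [6], it is both a head and a tail approximation with constant one. Our main results are the following.

**Theorem 1.** *Fix $d$, $A$ and $\varepsilon>0$. If all groups are $A$-regular, a deterministic algorithm computes in $O(I\log^4I)$ time a list of covers that contains a $(1+\varepsilon)$-lossless cover for every $K$.*

**Theorem 2.** *Suppose all groups are convex. If $d=2$, an $O(\log^2N)$-lossless cover can be computed in polynomial time. If $d=3$, then for every fixed $\varepsilon>0$ an $O(N^\varepsilon)$-lossless cover can be computed in polynomial time.*

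**Theorem 3.** *Let $d=2$.*

*(a) For groups that are both convex and 6-regular, problem (1) is NP-hard and at least as hard to approximate as Densest $k$-Subgraph.*

*(b) For some constant $c>0$, computing a $(c\log N)$-lossless cover for convex groups is NP-hard.*

### C. The ratio greedy algorithm

This subsection and the next apply to arbitrary group structures. Given the current support $U$, the ratio greedy algorithm [1, eq. (5)] adds a group $G\not\subseteq U$ that maximizes $w(G\setminus U)/|G\setminus U|$. Its budgeted version considers only groups with $|U\cup G|\le K$.

Define the **overlap constant** $\rho(\mathfrak G)$ as the least $\rho$ such that, for all $w\ge0$,
$$w(G)\le|G|\ \ \forall G\in\mathfrak G\quad\Longrightarrow\quad W(\mathcal S)\le\rho\,|\mathcal N(\mathcal S)|\ \ \forall\mathcal S\subseteq\mathfrak G .\tag{2}$$
It measures how much denser a union can be than the densest single group. Taking $w=1$ shows that $\rho\ge1$.

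**Theorem 4.** *Let $\rho=\rho(\mathfrak G)$ and $0<\gamma<1$.*

*(a) Every support $U$ reached by the unbudgeted algorithm satisfies $w(U)\ge(1-e^{-|U|/(\rho K)})F(K)$ for all $K\ge1$.*

*(b) If all groups have at most $\gamma K$ points, the budgeted algorithm has approximation factor at least $1-e^{-(1-\gamma)/\rho}$.*

*(c) For every $\xi>0$ there is an instance with the same overlap constant, and with groups of at most $\gamma K$ points, on which its factor is at most $(1+\xi)/\rho$.*

*Proof.* We follow the usual analysis of budgeted coverage [17]. Let $\lambda$ be the best ratio at $U$. Then $w(G\setminus U)\le\lambda|G|$ for all $G$. Applying (2) to the weights outside $U$ gives $F(K)-w(U)\le\lambda\rho K$. A step that adds $k$ points therefore multiplies a positive gap $F(K)-w(U)$ by at most $1-k/(\rho K)\le e^{-k/(\rho K)}$. This proves (a).

The budget excludes no group while $|U|\le(1-\gamma)K$, which gives (b).

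For (c), take $w$ and a nonempty $\mathcal S$ that attain equality in (2). Form $m$ disjoint copies of this instance, with $m$ large, and put $K=m|\mathcal N(\mathcal S)|$. Add $K$ new singleton groups of weight $1+\xi$. The overlap constant is unchanged. The algorithm selects only the singletons, whereas $F(K)\ge\rho K$. ∎

As $\gamma\to0$, the worst-case factor thus lies between $1/(\rho+1)$ and $1/\rho$. Acyclic structures have $\rho\le2$, since each point lies in at most two groups. The root paths of a tree with $h$ levels have $\rho\le h$.

On complete binary trees, with $K\ge 2h$, the worst-case factor is $\Theta(1/h)$. For the upper bound take $K=2^{h-1}$. Give weight 2 to every node of the right subtree, weight $h-1$ to every leaf of the left subtree, and zero to the rest. The algorithm fills the right subtree and obtains at most $4/(h-1)$ of the optimum.

The other greedy rule of [1], which ignores sizes, also has factor $O(1/h)$ on these trees, rather than the $1-1/e$ stated there. Take $K=h=2^m-1$, and put weight 1 on each node of level $m$ and on one leaf. The rule spends its budget on one path of weight 2, while the top $m$ levels have weight $(h+1)/2$.

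### D. Relaxation

Greedy selection alone need not be lossless, but it becomes so when combined with a linear program. The rounding below is the standard one for partial set cover [18], [19].

**Lemma 1.** *Given a number $\rho\ge\rho(\mathfrak G)$, an $O(\rho\log N)$-lossless cover can be computed in polynomial time.*

*Proof.* By (2) and linear programming duality, an optimal support has a fractional cover $y$ by groups with $\sum y_G|G|\le\rho K$. Put $b=2\rho K$. Groups with more than $b$ points have total $y$-value at most $1/2$. Discarding them and doubling $y$ leaves a fractional cover of cost at most $b$. Hence, over the remaining groups, the program
$$\max\Big\{\sum_pw_px_p:\ 0\le x_p\le1,\ \ x_p\le\sum_{G\ni p}y_G,\ \ y\ge0,\ \ \sum_Gy_G|G|\le b\Big\}$$
has value at least $F(K)$. Let $(x,y)$ now denote an optimal solution.

Let $U_1=\{p:x_p\ge1/2\}$. Since $2y$ covers $U_1$ fractionally, the greedy set cover algorithm covers it with groups of total size at most $2b(1+\ln N)$ [20].

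Next put $V=\sum_{p\notin U_1}w_px_p$ and set the weights on $U_1$ to zero. Run the ratio greedy algorithm from the empty set until it has weight at least $V$. While $w(U)<V$,
$$\sum_G2y_G\,w(G\setminus U)\ \ge\ \sum_{p\notin U}2x_pw_p\ \ge\ 2V-w(U)\ >\ V .$$
So every step has ratio above $V/(2b)$. The support has fewer than $2b$ points before the last step, and at most $3b$ after it.

Together, the two selections have original weight at least $w(U_1)+V\ge F(K)$. ∎

## III. Dynamic Programming for Regular Groups

We prove Theorem 1, assuming $\varepsilon\le1$. The algorithm uses shifted grids, following [21]–[23]. Two further ingredients are needed because the cost is the size of a union and no weight may be lost. The first is that slightly thickening all selected groups is cheap. The second is that, after thickening, each point only needs to be considered at the scale of the smallest group containing it.

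### A. Thickening a union

The next lemma is a discrete estimate of the type known as Solyanik estimates [24].

**Lemma 2.** *Let $\mathcal S$ consist of $A$-regular groups and let $0<\eta\le1/(8A)$. The number of lattice points within distance $\eta D_G$ of some $G\in\mathcal S$ is at most $(1+c\eta)|\mathcal N(\mathcal S)|$, where $c=8A(4A+2)^d$.*

*Proof.* Put $U=\mathcal N(\mathcal S)$ and $Q=2A$. Let $x\notin U$ be a lattice point with $\|x-y\|\le\eta D$, where $y\in G\in\mathcal S$ and $D=D_G$. Then $\eta D\ge1$. Take $z$ from the cone condition at $y$, and let $e$ be a lattice vector nearest to $Q(z-y)/D$.

For an integer $k\in[\eta D,D/Q]$, set $t=kQ/D\le1$. Then
$$\|x+ke-(y+t(z-y))\|\le\eta D+k/2\le2k=tD/A ,$$
so $x+ke\in G$. There are at least $D/Q-2\eta D\ge D/(2Q)$ such integers. In particular $e\ne0$.

Split $U$ into maximal runs $u,u+e,\dots,u+(\ell-1)e$. The points just found lie in one run, of length $\ell\ge D/(2Q)$. Since $x\notin U$, this run starts at $x+ke$ for some
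$$1\le k\le\lceil\eta D\rceil\le 2\eta D\le4Q\eta\ell .$$
For a fixed $e$, a run of length $\ell$ therefore accounts for at most $4Q\eta\ell$ points $x$. All runs together account for at most $4Q\eta|U|$. There are at most $(2Q+2)^d$ possible vectors $e$. ∎

### B. Patches

Fix an integer $L$ such that $\eta=2^{3-L}$ satisfies $\eta\le1/(8A)$ and $c\eta\le\varepsilon$. The **scale** of a group is $j(G)=\lceil\log D_G\rceil$. The scale $j(p)$ of a point is the least scale of a group containing it. Points in no group are ignored.

Let $G$ have scale $j$. If $j<L$, put $\hat G=G$. Otherwise put $r_G=2^{j-L}$. Let $\hat G$ be the union of those cells of the standard grid of side $r_G$ that contain a lattice point within distance $3r_G$ of $G$.

The **patch** $P(G)$ is the union of all groups of scale at most $j$ that are contained in $\hat G$. It depends only on the **type** $(j,\hat G)$. We index patches by their types and call $j$ the scale of the patch. Clearly $G\subseteq P(G)\subseteq\hat G$. Three properties will be used.

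**(P1)** For every $\mathcal S$, $\big|\bigcup_{G\in\mathcal S}P(G)\big|\le(1+\varepsilon)|\mathcal N(\mathcal S)|$.

Indeed, for $j\ge L$ the set $\hat G$ lies within distance $4r_G\le\eta D_G$ of $G$, so Lemma 2 applies.

**(P2)** A patch of scale $j$ fits in a cube of side $2^{j+1}$. At most $C_L=2^{(6\cdot2^L)^d}$ patches of scale $j$ meet a given cube of side $2^j$.

Indeed, the corresponding sets $\hat G$ are unions of cells, or of points, from a common set of at most $(6\cdot2^L)^d$.

**(P3)** If $j(p)\le j(G)-L$ and $p$ is within distance $2r_G$ of $G$, then $p\in P(G)$.

Indeed, a group of scale $j(p)$ containing $p$ lies within distance $3r_G$ of $G$.

### C. Blocks and plans

Fix a large odd integer $\Lambda>L$ and let $J=\lceil\log n\rceil+\Lambda$. For $o,m\in\{0,\dots,\Lambda-1\}$ put
$$a_i=i\Lambda-o,\qquad\sigma=\lfloor m2^J/\Lambda\rfloor .$$
A **block** of level $i\ge1$ is a cell that meets $\Omega$ in the grid of side $2^{a_i}$, shifted by $(\sigma,\dots,\sigma)$. We use the levels up to the first with $a_i>\lceil\log n\rceil$. Under inclusion, the blocks form a forest with at most $2^d$ roots, bounded degree and depth $O(\log N)$.

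For a block $\beta$ of level $i$ we define:

- $X_\beta$, the points $p\in\beta$ with $j(p)<a_i$;
- its **own points**, those $p\in X_\beta$ with $j(p)\ge a_{i-1}$;
- its **menu**, the patches that meet $\beta$ and have scale in $[a_{i-1},a_i+L)$.

The set $X_\beta$ is the disjoint union of the own points of $\beta$ and the sets $X_{\beta'}$ of its children $\beta'$. By (P2), menus have bounded size.

A **plan** for $\beta$ is defined recursively.

1. Choose a subset of the menu, with union $U_\beta$, and pay $|U_\beta|$.
2. Credit the own points that lie in $U_\beta$.
3. For each child $\beta'$, credit all of $X_{\beta'}$ if $X_{\beta'}\subseteq U_\beta$. Otherwise choose a plan for $\beta'$.

A full plan consists of a plan for each root. No point is credited twice, and every credited point lies in a chosen patch. The groups forming the chosen patches thus give a cover whose size is at most the total cost and whose weight is at least the credited weight.

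**Lemma 3.** *If $\Lambda$ is large enough in terms of $d$, $L$ and $\varepsilon$, then for every $\mathcal S\subseteq\mathfrak G$ there are $o$, $m$ and a full plan that credits all of $\mathcal N(\mathcal S)$ and costs at most $(1+2\varepsilon)|\mathcal N(\mathcal S)|$.*

*Proof.* Scan $\mathcal S$ in order of decreasing scale. Keep $G$ unless some group $G'$ already kept has the same type, or meets $G$ and has $j(G')\ge j(G)+L$.

Kept groups through a common point have distinct types and scales that differ by less than $L$. By (P2) there are at most $LC_L$ of them. With (P1), this gives
$$\sum_{G\text{ kept}}|P(G)|\le2LC_L\,|\mathcal N(\mathcal S)| .\tag{3}$$
Let every block reached by the plan choose all kept patches on its menu.

*a) Credit.* Let $p\in G\in\mathcal S$. If $G$ has the type of a kept group, put $G^*=G$. Otherwise let $G^*$ be the larger kept group that caused $G$ to be discarded. In that case $p$ is within distance $r_{G^*}$ of $G^*$, and (P3) applies. In both cases $p$ lies in the kept patch $P=P(G^*)$, whose scale $j$ is at least $j(p)$.

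Let $i\ge1$ be the least index with $j<a_i+L$. Let $i'$ be the level of the block that owns $p$.

- If $i'\ge i$, then $a_{i'-1}\le j(p)\le j<a_{i'}+L$. So $P$ is on the menu of the block that owns $p$.
- If $i'<i$, then $a_{i-1}\le j-L$, and $P$ is on the menu of the level-$i$ block containing $p$. Its child $\beta'$ containing $p$ has side at most $r_{G^*}$, and $p\in X_{\beta'}$. Every point of $X_{\beta'}$ has scale below $j-L$ and is within distance $2r_{G^*}$ of $G^*$. By (P3), $X_{\beta'}\subseteq P$.

In either case $p$ is credited at the block in question, unless an ancestor has already credited it.

*b) Cost.* Consider a kept group of scale $j$, with $a_{i-1}\le j<a_i$. Call it and its patch **good** if $j\ge a_{i-1}+L$ and the patch lies in a single block of level $i$. Otherwise call them bad.

A good patch is on exactly one menu. Good groups whose patches are on different menus are disjoint. At the same level they lie in different blocks. At different levels their scales differ by more than $L$, so they could not both be kept if they met. Applying (P1) within each block, the good patches cost at most $(1+\varepsilon)|\mathcal N(\mathcal S)|$ in total.

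By (P2), a bad patch is on at most $2^d+(2^L+1)^d$ menus. Now choose $o$ and $m$ independently and uniformly. Then $u=a_i-j$ is uniform on $\{1,\dots,\Lambda\}$, so the condition on the scale fails with probability $L/\Lambda$.

Because $\Lambda$ is odd, $\sigma\bmod2^{a_i}$ is distributed as $\lfloor m'2^{a_i}/\Lambda\rfloor$ with $m'$ uniform on $\{0,\dots,\Lambda-1\}$. Given $o$, the level-$i$ grid therefore cuts the patch with probability at most $d(2^{1-u}+1/\Lambda)$. Averaging over $u$, the patch is bad with probability at most $(L+3d)/\Lambda$.

By (3), the expected cost of the bad patches is at most $\varepsilon|\mathcal N(\mathcal S)|$ for large $\Lambda$. Some pair $(o,m)$ attains this bound. ∎

### D. Implementation and complexity analysis

*Proof of Theorem 1.* Compute the types of all groups and remove duplicates. To build the patches, test each group against the sets $\hat G$ that contain one fixed point of it. There are $O(1)$ of these at each scale, so this takes $O(I\log^2I)$ time.

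For each of the $\Lambda^2$ pairs $(o,m)$, process the forest from the leaves upward, keeping a list of plans for each block. For every subset of the menu, combine the lists of the children that are not fully credited, one child at a time. Then take the union of the resulting lists. The roots are combined in the same way.

After each operation, trim the list. Keep only the plan of largest credited weight among those of cost zero, and among those with cost in each interval $[(1+\delta)^k,(1+\delta)^{k+1})$.

Trimming replaces a plan by one with no less weight and at most $1+\delta$ times the cost. There are $O(\log N)$ trimmings along any path from a leaf to the output. With a suitable $\delta=\Theta(1/\log N)$, every full plan is therefore matched in weight by a listed plan of at most $1+\varepsilon$ times its cost.

Apply Lemma 3 to an optimal cover for $K$. Some listed plan has weight at least $F(K)$ and cost at most $(1+\varepsilon)(1+2\varepsilon)K$. Rescaling $\varepsilon$ gives the stated guarantee.

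Costs are polynomial in $N$, so lists have $O(\log^2N)$ entries. There are $O(N)$ blocks, and each needs $O(\log^4N)$ time for its lists. Evaluating the subsets of a menu takes time proportional to the volume of the block, which is $O(N)$ per level. Plans are stored by pointers, and the $O(\log^2N)$ final covers can be written out within the same time bound. ∎

When the groups are small compared with the budget, the slack can be moved from the size to the weight.

**Corollary 1.** *For fixed $d$, $A$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. If all groups are $A$-regular and have at most $\gamma K$ points, a cover with at most $K$ points and weight at least $(1-\varepsilon)F(K)$ can be found in $O(I\log^4I)$ time.*

*Proof.* The cone condition gives $|G|\ge(D_G/A)^d$, so $D_G\le D:=A(\gamma K)^{1/d}$. Take an optimal cover and a randomly shifted grid of side $\lceil dD/\varepsilon\rceil$, and delete the groups that the grid cuts. For some shift, weight at least $(1-\varepsilon)F(K)$ remains.

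For small $\gamma$, the cells split the remaining support into pieces of at most $\varepsilon K$ points. Take the pieces in order of decreasing density while their total size is at most $(1-\varepsilon)K$. This retains at least a fraction $1-2\varepsilon$ of the weight. Hence $F((1-\varepsilon)K)\ge(1-3\varepsilon)F(K)$. Apply Theorem 1 with budget $(1-\varepsilon)K$ and rescale $\varepsilon$. ∎

## IV. Convex Groups

Long thin groups cannot be handled by shifted grids. We instead add polynomially many unions of groups to the structure. This leaves problem (1) unchanged, and we show that it makes the overlap constant small. Greedy selection over an auxiliary family of blocks also appears in [4]. In this section $|C|$ denotes the volume of a body $C$.

### A. Adding containers

For a convex group put $C_G=\operatorname{conv}G+B(0,1)$. This is a lattice polytope in $[-1,n]^d$. Each of its points is within distance 3 of $G$, so
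$$\Big|\bigcup_{G\in\mathcal S}C_G\Big|\le6^d\,|\mathcal N(\mathcal S)| .\tag{4}$$

A **container** is a full-dimensional simplex with vertices in $\{-1,\dots,n\}^d$, dilated by the factor $d+2$ about its centroid. There are $O(N^{d+1})$ containers.

Every full-dimensional lattice polytope $H\subseteq[-1,n]^d$ lies in a container of volume at most $(d+2)^d|H|$. To see this, take a largest simplex spanned by vertices of $H$. By maximality, all points of $H$ have barycentric coordinates at least $-1$, and these inequalities define the dilated simplex.

For a container $R$, let $G_R$ be the union of all groups with $C_G\subseteq R$. The unit cubes centered at its points lie in $R$, so $G_R$ has at most $|R|$ points. Let $\mathfrak G^+$ be $\mathfrak G$ together with the nonempty sets $G_R$. It can be built in polynomial time and has the same unions as $\mathfrak G$.

**Theorem 5.** *For convex groups, $\rho(\mathfrak G^+)=O(\log N)$ if $d=2$. If $d=3$, then $\rho(\mathfrak G^+)=O_\varepsilon(N^\varepsilon)$ for every $\varepsilon>0$.*

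Theorem 2 follows by applying Lemma 1 to $\mathfrak G^+$. Theorem 4(a) gives the corresponding guarantee for the ratio greedy algorithm on $\mathfrak G^+$. We deduce Theorem 5 from a volume estimate.

**Proposition 1.** *Consider finitely many convex bodies $C\subseteq[-1,n]^d$, each containing a unit Euclidean ball, with masses $\mu_C\ge0$. Suppose that*
$$\sum_{C\subseteq H}\mu_C\le|H|\quad\text{for every convex }H.\tag{5}$$
*Then $\sum\mu_C\le\kappa\,|\bigcup C|$, where $\kappa=O(\log n)$ if $d=2$ and $\kappa=O_\varepsilon(n^\varepsilon)$ if $d=3$.*

*Proof of Theorem 5.* Let $w$ satisfy the premise of (2) for $\mathfrak G^+$. It suffices to consider $\mathcal S\subseteq\mathfrak G$. Assign each point of $\mathcal N(\mathcal S)$ to one group of $\mathcal S$ containing it, and let $\nu_G$ be the weight assigned to $G$.

The bodies $C_G$ inside a convex set $H$ all lie in one container $R$ with $|R|\le(d+2)^d|H|$. Their total $\nu$-mass is at most $w(G_R)\le|R|$. So the masses $\nu_G/(d+2)^d$ satisfy (5). By Proposition 1 and (4),
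$$W(\mathcal S)\le(d+2)^d\,6^d\,\kappa\,|\mathcal N(\mathcal S)| .\qquad∎$$

For the rest of this section, distances are Euclidean, $\mu=\sum\mu_C$, and $\lesssim$ hides absolute constants.

### B. The plane

We use Córdoba's $L^2$ argument [25], for bodies of mixed shapes.

*Proof of Proposition 1 for $d=2$.* Enclose each $C$ in the smallest rectangle $R_C$ with a side parallel to a diameter of $C$. Its sides are $\ell=\operatorname{diam}C$ and $b$, with $1\le b\le\ell$ and $b\ell\le2|C|$.

Let $C'$ meet $C$, with sides $\ell'\le\ell$ and $b'$, and let $\theta\in[0,\pi/2]$ be the angle between the long sides. The area $|C\cap C'|$ is at most each of $b'\ell'$, $b\ell'$ and $bb'/\sin\theta$. With $h=b+b'+\ell'\sin\theta$, it follows that $h|C\cap C'|\le3bb'\ell'$. Hence
$$\frac{|C\cap C'|}{|C|\,|C'|}\le\frac{12}{h\ell}.$$

Moreover, $C'$ lies in the $3\ell\times2h$ rectangle with the same center and axes as $R_C$. For fixed $C$, condition (5) shows that the bodies $C'$ with $h\in[t,2t)$ have total mass at most $12\ell t$. Since $b\le h\le3\ell$, there are $O(\log n)$ such dyadic ranges.

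The function $f=\sum\mu_C\mathbf 1_C/|C|$ therefore satisfies
$$\int f^2\le2\sum_C\mu_C\sum_{C':\,\ell'\le\ell}\mu_{C'}\frac{|C\cap C'|}{|C|\,|C'|}\lesssim\mu\log n .$$
By the Cauchy–Schwarz inequality, $\mu^2=(\int f)^2\le|\bigcup C|\int f^2$, and the claim follows. ∎

### C. Three dimensions

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. We use the following form of the Kakeya theorem.

**Theorem 6** (Wang and Zahl [26]). *For every $\varepsilon>0$ there are $\eta,\delta_0>0$ such that the following holds for $\delta<\delta_0$. Let $\mathbb T$ be a finite set of $\delta$-tubes in the unit ball of $\mathbb R^3$. If every convex set $H$ contains at most $\delta^{-2-\eta}|H|$ of them, then their union has volume at least $\delta^{2+\varepsilon}\,\#\mathbb T$.*

Unions of prisms are also studied in [26]. We derive the weighted statement that we need directly, by placing random tubes inside the bodies. The next lemma shows that these tubes do not cluster.

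**Lemma 4.** *Suppose convex bodies in $\mathbb R^3$ of diameter at most $2\ell$, with $\ell\ge2$, satisfy (5). Let $E$ be an ellipsoid whose semi-axes are all at least $1/8$, the longest being at least $\ell/4$. Then*
$$\sum_C\mu_C\Big(\frac{|C\cap E|}{|C|}\Big)^2\lesssim|E|\log\ell .$$

*Proof.* Rescale along the axes of $E$ so that it becomes the unit ball at the origin, with its longest axis vertical. Multiply the masses by the determinant, so that (5) is preserved. Every body now has vertical extent at most 8 and diameter at most $16\ell$. We consider only bodies that meet $E$.

Let $C^\flat$ be the unit neighborhood of the horizontal projection of $C$, and let $s_C$ be its area. Then $1\le s_C\lesssim\ell^2$.

Choose a maximal set of points $x_1,\dots,x_k\in C$ at pairwise distances greater than 2. Discs of radius 3 about their projections cover $C^\flat$, so $k\gtrsim s_C$. The sets $\frac12(x_i+(C\cap E))$ are disjoint subsets of $C$. Therefore
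$$|C\cap E|/|C|\lesssim1/s_C .\tag{6}$$

Now consider the bodies with $s_C\in[t,2t)$. The convex set $C^\flat$ contains the origin and a unit disc. It thus lies in a rectangle centered at the origin, with area at most $16t$ and both sides at least 1.

The rectangles of this kind whose short side is in $[v,2v)$ each fit in one of $O(t/v^2)$ fixed rectangles of dimensions $O(t/v)\times O(v)$, with equally spaced orientations. Summing over powers of two $v$ gives $O(t)$ rectangles of area $O(t)$.

Each of these bodies therefore lies in one of $O(t)$ boxes of volume $O(t)$. By (5), their total mass is $O(t^2)$. By (6), they contribute $O(1)$ to the sum. There are $O(\log\ell)$ dyadic values of $t$, and undoing the rescaling gives the claim. ∎

*Proof of Proposition 1 for $d=3$.* Divide the bodies into $O(\log n)$ classes with diameters in $[\ell,2\ell)$, where $\ell\ge2$ is a power of two. Divide each class further according to the cell, in a grid of side $\ell$, that contains a chosen point of the body. Within a class, the unions belonging to different cells have bounded overlap.

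It therefore suffices to prove $\mu=O_\varepsilon(\ell^\varepsilon|\bigcup C|)$ for bodies with diameters in $[\ell,2\ell)$ that lie in a ball of radius $4\ell$. If $\ell$ is bounded, this follows from (5). If $\mu\le\ell$, it follows because each body has volume $\gtrsim\ell$. So assume that $\ell$ is large and $\mu>\ell$.

*a) A random tube in $C$.* Fix $p,q\in C$ at distance at least $\ell$, and let $z$ be the center of a unit ball in $C$. Draw $X,Y$ independently and uniformly from $C$, and put
$$X'=(X+6p+z)/8,\qquad Y'=(Y+6q+z)/8 .$$
The segment from $X'$ to $Y'$ has length between $\ell/2$ and $2\ell$, and its $1/8$-neighborhood lies in $C$. Let $T\subseteq C$ be the $1/8$-neighborhood of its initial part of length $\ell/2$.

If $T$ lies in an ellipsoid $E$, then $X'$ and $Y'$ lie in the concentric dilate $7E$. These two points are independent, and each is uniform on a subset of $C$ of volume $|C|/8^3$. Hence
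$$\Pr[T\subseteq E]\lesssim\big(|C\cap7E|/|C|\big)^2 .$$

*b) A random family.* Draw $k=\lceil\mu/\ell\rceil$ tubes independently, each time choosing the body $C$ with probability $\mu_C/\mu$. They are almost surely distinct. If $E$ can contain a tube, then $|E|\gtrsim\ell$ and Lemma 4 applies to $7E$. The expected number of tubes in $E$ is thus $O(|E|\log\ell/\ell)$.

Only $\ell^{O(1)}$ ellipsoids need to be tested. The convex hull $H$ of any nonempty set of tubes contains a ball of radius $1/8$. The convex hull of the unit lattice cubes that meet $H$ is therefore a lattice polytope of volume $O(|H|)$. As in Section IV-A, it lies in one of $\ell^{O(1)}$ fixed simplices, of comparable volume. Each simplex lies in an ellipsoid of comparable volume.

By the Chernoff bound and a union bound, there is an outcome in which every convex set $H$ contains $O(|H|\log\ell/\ell)$ tubes.

*c) Conclusion.* Rescale by $2/\ell$. The tubes become $\delta$-tubes with $\delta=1/(4\ell)$, and a constant fraction of them lie in one unit ball. Every convex set $H$ contains $O(\delta^{-2}|H|\log\ell)$ of them, so Theorem 6 applies for large $\ell$. At the original scale it gives
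$$\Big|\bigcup C\Big|\gtrsim\ell^3\delta^{2+\varepsilon}k\gtrsim4^{-\varepsilon}\ell^{-\varepsilon}\mu .\qquad∎$$

## V. Hardness

*Proof of Theorem 3.* For $m\ge2$ let
$$Z=\{(x,y):\ 0\le y\le m^2,\ -m^2\le x\le\sqrt y\},\qquad p_i=(i,i^2),\quad1\le i\le m .$$
Each $p_i$ is an extreme point of the convex region $\{y\ge0,\ x\le\sqrt y\}$.

Each group below consists of the lattice points of $Z$, or of $Z$ swept up and to the left along a segment, with some of the $p_i$ deleted. Deleting extreme points preserves the identity $G=\mathbb Z^2\cap\operatorname{conv}G$. Also, for each point of $Z$ there is an axis-parallel unit square in $Z$ that avoids the parabola and lies entirely within distance 2 of that point. Every translate of such a square contains a lattice point. So all these groups are convex. We translate them into $\Omega$ at the end.

*(a)* Take any instance of (1) on $m$ variables, and identify variable $i$ with $p_i$. Let $Z_0$ be the set of all other lattice points of $Z$, with weight zero. Add $Z_0$ to every group, and add $|Z_0|$ to the budget. The feasible selections and their weights are unchanged.

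The convex hull of each new group contains a square of side $m^2$, and $D_G\le3m^2$. So the groups are 6-regular.

It remains to recall that (1) contains Densest $k$-Subgraph. Given a graph with $e$ edges, represent each vertex by $e+1$ variables of weight zero, and each edge by one variable of weight one. The group of an edge contains its own variable and those of its endpoints. With $K=k(e+1)+e$, the feasible selections are exactly the edge sets that span at most $k$ vertices.

*(b)* Take a Set Cover instance with elements $1,\dots,m$, sets $S_1,\dots,S_M$ and optimum $k^*$. Put $T=8Mm^2$. Let $G_s$ consist of the lattice points of $Z$ swept along the vector $(-T,sT/M)$, with the points $p_i$, $i\notin S_s$, deleted. Give weight one to the $p_i$ and zero to all other points.

In column $x$, the group $G_s$ lies in the interval $-sx/M+[-m^2,2m^2]$. It occupies at most $2T$ columns, so $|G_s|\le8m^2T$. In each column with $-T\le x\le-T/2$, these intervals are disjoint for different $s$, and each group has at least $m^2$ points. Hence any $k$ groups cover between $km^2T/2$ and $8km^2T$ points.

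For $K=8k^*m^2T$ we have $F(K)=m$. An $\alpha$-lossless cover then yields a set cover with at most $16\alpha k^*$ sets, and all values of $k^*$ can be tried. The grid has $N=O(T^2)$ points, which is polynomial in the size of the instance. Set Cover is NP-hard to approximate within a constant times the logarithm of that size [27], and the claim follows. ∎

## VI. Limitations

The constant in Theorem 1 is an iterated exponential in $A/\varepsilon$. The theorem establishes tractability, but we do not claim a practical implementation. The proofs of Theorems 1 and 2 use the fact that every grid point has the same cost.

For planar convex groups, the best achievable factor lies between $\log N$ and $\log^2N$, and we do not close this gap. Proposition 1 itself leaves little room. Its logarithm in the plane is attained by Besicovitch-type families [28]. In three dimensions it contains the Kakeya volume bound for tubes in separated directions. In four dimensions its analogue fails for tubes near a quadric hypersurface [29], so this proof does not extend there.
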